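\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{claim}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\def\E{\mathbb{E}}
\def\F{\mathbb{F}}
\def\Z{\mathbb{Z}}
\def\cS{\mathcal{S}}
\def\cB{\mathcal{B}}
\def\cF{\mathcal{F}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\ord}{ord}

\begin{document}

\title{The Number of Reed-Muller Codewords of a Fixed Relative Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We count the codewords of the binary Reed-Muller code $RM(n,d)$ whose relative weight is exactly $\alpha$, where $d$ and $\alpha$ are fixed and $n$ grows. Kaufman and Lovett showed that there are $2^{\Theta(n^\ell)}$ codewords of weight {\em at most} $\alpha$, where $\ell$ climbs from $1$ to $d-1$ as $\alpha$ moves from the minimum distance towards $1/2$. We show that this estimate cannot be made pointwise, even at the weights that occur in the code. In the range with exponent $\ell$, every integer exponent from $1$ to $\ell$ is realized by some weight. In particular, there are weights arbitrarily close to $1/2$ that are attained by only $2^{\Theta(n)}$ codewords.

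The examples come from an asymptotic formula that covers every fixed weight. The logarithm of the number of codewords of an attained weight $0<\alpha<1$ is $c\binom{n}{j}+O(n^{j-1})$ for positive integers $j$ and $c$. We have $j=1$ exactly when $\alpha$ is isolated in the set of all weights. Otherwise, $\omega^{j-2}\cdot c$ is the leading term of the Cantor--Bendixson rank of $\alpha$ in that set.
\end{abstract}

\section{Introduction}

The weight distribution of a code records how many codewords there are of each weight. Finding it for Reed-Muller codes is an old problem (see Chapter 15 of~\cite{MS}). Codewords of weight below twice the minimum distance were classified by Kasami and Tokura~\cite{KT70}, and Kasami, Tokura and Azumi~\cite{KTA76} reached $2.5$ times the minimum distance. For larger weights, the known tight estimates concern the number of codewords {\em up to} a given weight. In this paper we ask how much of these estimates survives when the weight is prescribed exactly.

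The code $RM(n,d)$ consists of the functions $p:\F_2^n\to\F_2$ given by polynomials of degree at most $d$. Weights and distances are always relative, so $\wt(p)$ is the fraction of inputs on which $p=1$. We also write $\bias(p)=\E_x[(-1)^{p(x)}]=1-2\wt(p)$. Throughout, $d\ge2$ and $\alpha$ are fixed and $n\to\infty$. Implied constants may depend on $d$ and $\alpha$.

\begin{dfn}[Exact and accumulative weight distribution]
$$
W(\alpha)=|\{p\in RM(n,d):\wt(p)=\alpha\}|,\qquad
A(\alpha)=|\{p\in RM(n,d):\wt(p)\le\alpha\}|.
$$
The list-decoding size $L(\alpha)$ is the largest number of codewords within distance $\alpha$ of a single function $f:\F_2^n\to\F_2$.
\end{dfn}

Our starting point is the following theorem of Kaufman and Lovett.

\begin{thm}[\cite{KL08a}]\label{thm:KL}
Let $1\le\ell\le d-1$ and $2^{\ell-d-1}\le\alpha<2^{\ell-d}$. Then both $A(\alpha)$ and $L(\alpha)$ are $2^{\Theta(n^\ell)}$.
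\end{thm}

Kaufman, Lovett and Porat~\cite{KLP12} sharpened the dependence on the gap between $\alpha$ and the cut-off $2^{\ell-d}$. Upper bounds suited to growing $d$ were given by Abbe, Shpilka and Wigderson~\cite{ASW15}, Sberlo and Shpilka~\cite{SS20} and Samorodnitsky~\cite{Sam20}. These works bound $W(\alpha)$ from above, and the known constructions bound it from below at special weights such as the cut-offs. To our knowledge, the order of growth of $\log W(\alpha)$ at a general fixed weight was not known for any $d\ge3$.

\subsection{The weight spectrum of Reed-Muller codes}

We first have to say which weights occur at all.

\begin{dfn}[Weight spectrum]
$\cS_d=\{\wt(p): p\in RM(n,d),\ n\ge1\}$.
\end{dfn}

For example, $\cS_2$ consists of $1/2$ and the numbers $1/2\pm2^{-t}$ with $t\ge1$. Lovett~\cite{Lov09} proved that all limit points of $\cS_d$ are dyadic rationals. A small addition to his argument, given in Section~\ref{sec:exact}, shows that $\cS_d$ is closed. It is therefore a countable compact set, and its points can be sorted by how strongly other points accumulate at them.

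\begin{dfn}[Height]
For a closed set $X\subseteq\mathbb R$, let $X^{(0)}=X$, let $X^{(\rho+1)}$ be the set of non-isolated points of $X^{(\rho)}$, and take intersections at limit ordinals. The {\em height}, or Cantor--Bendixson rank, of $\alpha\in\cS_d$ is the unique ordinal $\hgt(\alpha)=\rho$ with $\alpha\in\cS_d^{(\rho)}\setminus\cS_d^{(\rho+1)}$.
\end{dfn}

Thus isolated weights have height $0$, and a limit point of $\cS_d$ that is not a limit of limit points has height $1$. We write $\omega$ for the first infinite ordinal.

The closest earlier use of this notion that we know of is due to Eberhard~\cite{Ebe21}. He showed that the set of biases of degree $d$ multiaffine maps of finite abelian groups has Cantor--Bendixson rank at most $\omega^{d-2}$. His paper and Lovett's concern which values occur, and do not count how often each is attained.

\subsection{Our Results}

The natural strengthening of Theorem~\ref{thm:KL} would say that $W(\alpha)=2^{\Theta(n^\ell)}$ for every $\alpha\in\cS_d$ in the $\ell$-th range. This holds for $\ell=1$, and at the left endpoint of every range. Our first result shows that it fails in every range with $\ell\ge2$, and that all smaller positive integer exponents appear.

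\begin{thm}[First main theorem - every exponent occurs]\label{thm:examples}
Let $1\le j\le\ell\le d-1$ be integers. There are weights $\alpha\in\cS_d\cap[2^{\ell-d-1},2^{\ell-d})$, arbitrarily close to $2^{\ell-d}$, for which
$$
W(\alpha)=2^{\Theta(n^j)}\qquad\text{although}\qquad A(\alpha)=2^{\Theta(n^\ell)}.
$$
If $j\ge2$, we may require $\log_2W(\alpha)=c\binom nj+O(n^{j-1})$ for any prescribed integer $c\ge1$. Moreover, the weights with $W(\alpha)=2^{O(n)}$ are dense in $\cS_d$.
\end{thm}

So, arbitrarily close to $1/2$, there are weights for which the number of codewords is polynomial in the block length. For general $d$ we obtain these weights by an existence argument. For $d=3$ we also give concrete examples, such as
$$
\log_2W\left(\tfrac{175}{512}\right)=\Theta(n),\qquad
\log_2W\left(\tfrac{176}{512}\right)=\binom n2+O(n).
$$

Our second result gives the correct pointwise statement. Every ordinal $1\le\rho<\omega^\omega$ satisfies
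\begin{equation}\label{eq:leading}
\omega^{j-2}\cdot c\ \le\ \rho\ <\ \omega^{j-2}\cdot(c+1)
\end{equation}
for unique integers $j\ge2$ and $c\ge1$. We call $\omega^{j-2}\cdot c$ its {\em leading term}. For finite $\rho$ this means $j=2$ and $c=\rho$.

\begin{thm}[Second main theorem - exact weight distribution]\label{thm:main}
Let $\alpha\in\cS_d$ be fixed, with $0<\alpha<1$.
\begin{enumerate}
\item If $\alpha$ is isolated in $\cS_d$, then there is an integer $c\ge1$ such that every codeword of weight $\alpha$ is a function of $c$ linear forms, and $W(\alpha)=\Theta(2^{cn})$.
\item Otherwise $\hgt(\alpha)$ has a leading term $\omega^{j-2}\cdot c$ with $2\le j\le d$, and
$$
\log_2W(\alpha)=c\binom nj+O(n^{j-1}).
$$
\end{enumerate}
In both cases there is $\epsilon=\epsilon(d,\alpha)>0$ such that the same estimate holds for the number of codewords with weight in $(\alpha-\epsilon,\alpha+\epsilon)$.
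\end{thm}

The set $\cS_d$ is defined without reference to multiplicities. Nevertheless, its topology determines the exponent at every weight, and the leading constant at every non-isolated weight. The theorem also extends the estimate for $A(\alpha)$ to intervals that do not start at $0$.

\begin{cor}[Intervals]\label{cor:intervals}
Let $J$ be a fixed closed interval containing a non-isolated point of $\cS_d$. Then the heights of the weights in $J$ have a maximum. If its leading term is $\omega^{j-2}\cdot c$, the number of codewords with weight in $J$ is $2^{c\binom nj+O(n^{j-1})}$.
\end{cor}

In contrast, the list-decoding half of Theorem~\ref{thm:KL} does hold pointwise at all dyadic distances (Claim~\ref{claim:list}). The agreement between weight distribution and list-decoding size is thus a feature of accumulative counting.

\subsection{Techniques}

We describe codewords by {\em templates}. A template is a formula such as $u_1z_1+u_2z_2$, together with a degree bound for the polynomial to be substituted in each variable. We show that finitely many templates, each of weight exactly $\alpha$, generate all the codewords of weight close to $\alpha$. We then read both the count and the height off these templates.

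A template with $c$ essential variables of top degree $j$ generates about $2^{c\binom nj}$ codewords of its own weight. On the other hand, substituting a slightly biased polynomial for one such variable moves the weight slightly. This places a scaled copy of the middle part of $\cS_j$ around $\alpha$. Repeating the step $c$ times gives height at least $\omega^{j-2}\cdot c$. The matching upper bound comes from the ordinal that governs the termination of the polynomial regularity lemma.

We use the regularization procedure of Green and Tao~\cite{GT09} and the theorem of Kaufman and Lovett~\cite{KL08b} that biased polynomials have low rank. Our choice of regularity as a function of $\alpha$ is taken from~\cite{Lov09}. Bhowmick and Lovett~\cite{BL14} used regularity earlier to bound list sizes. We also need that composing with a regular system causes no drop in degree. A result of this kind for non-classical polynomials appears in~\cite{BFHHL13}. We prove the classical version that we need by adapting a differentiation argument of Erman, Sam and Snowden~\cite{ESS19}.

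\subsection{Generalized Reed-Muller Codes}

Theorem~\ref{thm:main} concerns the binary field. In Appendix~\ref{sec:GRM} we show that its analogue for Hamming weights is false over every odd prime field when $d\ge4$.

\subsection{Organization}

The examples are derived from the general formula, so we prove the Second Main Theorem first, in Section~\ref{sec:exact}. Section~\ref{sec:examples} proves the First Main Theorem and then treats cubics and list-decoding.

\section{Exact weight distribution of Reed-Muller codes}\label{sec:exact}

This section proves Theorem~\ref{thm:main}. We identify a Boolean function with its multilinear polynomial.

\begin{dfn}[Templates and systems]
Give each of the variables $y_1,\dots,y_m$ a {\em level} $e_i\in\{1,\dots,d\}$. The {\em graded degree} of $F:\F_2^m\to\F_2$ is the maximum of $\sum_{i\in I}e_i$ over the monomials $\prod_{i\in I}y_i$ of $F$. We call $F$, with its levels, a {\em template} of size $m$ if its graded degree is at most $d$. Constants are templates.

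A {\em system} with these levels is a tuple $g=(g_1,\dots,g_m)$ of polynomials on $\F_2^n$ with $\deg g_i\le e_i$. If $F$ is a template, the codeword $F(g)\in RM(n,d)$ is an {\em instance} of $F$.
\end{dfn}

The weight $\wt(F)$ is taken over uniform $y\in\F_2^m$. A template has ordinary degree at most $d$, so $\wt(F)\in\cS_d$.

\begin{dfn}[Type and order]
A template of positive size has {\em type} $(j,c)$ if its largest level is $j$ and exactly $c$ variables have level $j$. These are its {\em top} variables. A {\em period} of $F$ is a vector $v$ with $F(y+v)=F(y)$ for all $y$. The template is {\em reduced} if no non-zero period is supported on the top variables. Templates of size $0$ count as reduced.

The {\em order} of a template or system with $m_e$ entries of level $e$ is the ordinal
$$
\ord=\omega^{d-2}\cdot m_d+\dots+\omega\cdot m_3+m_2.
$$
\end{dfn}

We begin with the count, whose lower bound extends the construction of~\cite{KL08a}.

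\begin{lemma}[Counting instances]\label{lemma:count}
Let $F$ be a fixed reduced template of type $(j,c)$. Then $F$ has at most $2^{c\binom nj+O(n^{j-1})}$ instances in $RM(n,d)$, and at least $2^{c\binom nj-O(n^{j-1})}$ of them have weight exactly $\wt(F)$.
\end{lemma}

\begin{proof}
There are $2^{\sum_i\binom{n}{\le e_i}}$ systems, which gives the upper bound.

For the lower bound, split the $n$ variables into $y\in\F_2^m$ and $x\in\F_2^{n-m}$. Let $h:\F_2^{n-m}\to\F_2^m$ have arbitrary polynomials of degree at most $j$ in the top coordinates, and $0$ in the others. Then
$$
p_h(y,x)=F(y+h(x))
$$
is an instance of $F$. For each fixed $x$ it is a translate of $F$, so $\wt(p_h)=\wt(F)$. If $p_h=p_{h'}$, then for each $x$ the vector $h(x)+h'(x)$ is a period supported on the top variables, so $h=h'$. This gives $2^{c\binom{n-m}{\le j}}$ distinct codewords.
\end{proof}

The next lemma supplies the templates.

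\begin{lemma}[Main technical lemma]\label{lemma:finite}
For every $\alpha\in[0,1]$ there are $\epsilon>0$ and a finite, possibly empty, set $\cF_\alpha$ of reduced templates of weight exactly $\alpha$ with the following property. For all $n$, every $p\in RM(n,d)$ with $|\wt(p)-\alpha|<\epsilon$ is an instance of a member of $\cF_\alpha$.
\end{lemma}

If $\alpha$ is in the closure of $\cS_d$, then $\cF_\alpha$ is non-empty and hence $\alpha\in\cS_d$. Thus $\cS_d$ is closed, as stated in the introduction. Two more lemmas relate templates to heights.

\begin{lemma}[Upper bound on the height]\label{lemma:upper}
For a template $F$, let $X_F$ be the closure of the set of weights of its instances, over all $n$. Then $X_F^{(\ord(F)+1)}=\emptyset$.
\end{lemma}

\begin{lemma}[Lower bound on the height]\label{lemma:lower}
If $F$ is a reduced template of type $(j,c)$ with $j\ge2$, then $\hgt(\wt(F))\ge\omega^{j-2}\cdot c$.
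\end{lemma}

We will use the following standard facts about closed sets $X,Y\subseteq\mathbb R$.
\begin{itemize}
\item[(T1)] The operation $X\mapsto X^{(\rho)}$ produces closed sets. It commutes with finite unions and with invertible affine maps, and $(X^{(\rho)})^{(\sigma)}=X^{(\rho+\sigma)}$.
\item[(T2)] If $U$ is open and $X\cap U\subseteq Y$, then $X^{(\rho)}\cap U\subseteq Y^{(\rho)}$.
\item[(T3)] In a countable compact set, every neighborhood of a point of height $\rho$ contains points of each height $\sigma\le\rho$. In a small enough neighborhood, all other points have height less than $\rho$.
\end{itemize}

We deduce the theorem and its corollary now, and prove the three lemmas afterwards.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\epsilon$ and $\cF_\alpha$ from Lemma~\ref{lemma:finite}. The set $\cF_\alpha$ is non-empty, and its members are non-constant because $0<\alpha<1$. Let $(j,c)$ be the lexicographically largest type in $\cF_\alpha$. By Lemma~\ref{lemma:count},
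\begin{equation}\label{eq:count}
2^{c\binom nj-O(n^{j-1})}\le W(\alpha)\le|\{p\in RM(n,d):|\wt(p)-\alpha|<\epsilon\}|\le2^{c\binom nj+O(n^{j-1})}.
\end{equation}
It remains to identify $j$ and $c$. The set $\cS_d\cap(\alpha-\epsilon,\alpha+\epsilon)$ is contained in $\bigcup_{F\in\cF_\alpha}X_F$. By (T1), (T2) and Lemma~\ref{lemma:upper},
$$
\hgt(\alpha)\le\max_{F\in\cF_\alpha}\ord(F).
$$

Suppose $j=1$. Then all these orders are $0$, so $\alpha$ is isolated. Each member of $\cF_\alpha$ has at most $c$ variables, all of level $1$, so its instances are functions of $c$ linear forms. In this case \eqref{eq:count} reads $W(\alpha)=\Theta(2^{cn})$.

Suppose $j\ge2$. Then all the orders are less than $\omega^{j-2}\cdot(c+1)$, while Lemma~\ref{lemma:lower} gives $\hgt(\alpha)\ge\omega^{j-2}\cdot c$. So $\alpha$ is not isolated, and its height satisfies \eqref{eq:leading}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:intervals}]
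Around each point of $\cS_d\cap J$ take the window given by Theorem~\ref{thm:main}. Around $0$ and $1$, take windows that contain only a constant codeword. By (T3), we may shrink each window so that its center has the largest height in it. Finitely many windows cover $\cS_d\cap J$, so one of their centers $\alpha$ has the largest height in $J$. The number we want is at least $W(\alpha)$, and at most the sum of the counts in these windows.
\end{proof}

\subsection{Proof of the main technical lemma: Lemma~\ref{lemma:finite}}

\begin{dfn}[Regularity]
A system is {\em $r$-regular} if, for every $e$, no sum of a non-empty set of its entries of level $e$ is a function of $r$ polynomials of degree less than $e$.
\end{dfn}

For $e=1$ the condition says that these sums are non-constant. The one deep result we use is the following.

\begin{thm}[Theorem 2 in~\cite{KL08b}]\label{thm:rank}
For every $e\ge1$ and $\eta>0$ there is $K(e,\eta)$, independent of $n$, such that every polynomial on $\F_2^n$ of degree at most $e$ and absolute bias at least $\eta$ is a function of $K(e,\eta)$ polynomials of degree less than $e$.
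\end{thm}

We need three claims about regular systems. The first two are standard~\cite{GT09,Lov09}. We include their proofs because we must keep track of the order.

\begin{claim}[Regularization]\label{claim:reg}
For every function $R$ from the non-negative to the positive integers, and every $m$, there is $M$ such that the following holds. Every system $g$ of size $m$ is a function of an $R(s)$-regular system $g'$ of some size $s\le M$. Moreover, either $\ord(g')<\ord(g)$ or $g'$ is a subsystem of $g$.
\end{claim}

\begin{proof}
Suppose the current system has size $s$ and is not $R(s)$-regular. Take an offending sum, of level $e$, and delete one of its summands. If $e\ge2$, add the $R(s)$ polynomials that determine the sum, giving them level $e-1$. The old system is a function of the new one.

Each step lowers the vector $(m_d,\dots,m_1)$ of level counts lexicographically, and each vector has at most $d$ possible successors. By K\H{o}nig's lemma, only finitely many vectors are reachable from those of size $m$. So the process stops, at a size bounded in terms of $m$, $d$ and $R$. A step with $e\ge2$ lowers the order. A step with $e=1$ preserves the order and only deletes an entry.
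\end{proof}

For $I\subseteq[m]$, write $\widehat F(I)=\E_y[(-1)^{F(y)+\sum_{i\in I}y_i}]$.

\begin{claim}[Weights are nearly preserved]\label{claim:weight}
For every $m$ and $\delta>0$ there is $r$ such that $|\wt(F(g))-\wt(F)|<\delta$ for every $r$-regular system $g$ of size $m$ and every $F:\F_2^m\to\F_2$.
\end{claim}

\begin{proof}
Put $\eta=2^{-m}\delta$ and $r=1+\max_{e\le d}K(e,\eta)$. Let $I$ be non-empty, with largest level $e$, and let $g_I=\sum_{i\in I}g_i$. The sum of the level $e$ entries in $I$ differs from $g_I$ by a polynomial of degree less than $e$. So regularity and Theorem~\ref{thm:rank} give $|\bias(g_I)|<\eta$. The claim now follows from
$$
\bias(F(g))-\bias(F)=\sum_{I\ne\emptyset}\widehat F(I)\bias(g_I).
$$
\end{proof}

\begin{claim}[Degrees are preserved]\label{claim:degree}
Let $g$ be an $(m2^{md}+1)$-regular system of size $m$, and let $F:\F_2^m\to\F_2$ be non-constant. Then the degree of $F(g)$ equals the graded degree of $F$. In particular, if $F(g)\in RM(n,d)$ then $F$ is a template.
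\end{claim}

\begin{proof}
We work in the graded algebra $\Lambda=\F_2[x_1,\dots,x_n]/(x_1^2,\dots,x_n^2)$. For a function $h$ of degree at most $e$, let $[h]_e\in\Lambda$ be the sum of its monomials of degree $e$. Then $[hh']_{e+e'}=[h]_e[h']_{e'}$. Since the characteristic is $2$, the formal partial derivatives are well defined on $\Lambda$ and obey the product rule. For $T\subseteq[n]$, let $\partial_T$ differentiate once in each variable of $T$.

Put $\gamma_i=[g_i]_{e_i}$. If $F$ has graded degree $D$, and $\Phi$ is the sum of its monomials of graded degree $D$, then $[F(g)]_D=\Phi(\gamma)$. So it suffices to show that $\Phi(\gamma)\ne0$ for every non-zero multilinear $\Phi$ whose monomials all have the same graded degree $D$.

Take a counterexample with $D$ minimal. Then $1\le D\le md$. Let $y_k$ have the largest level $e$ among the variables occurring in $\Phi$. Write $\Phi=y_k\Phi_1+\Phi_0$, where $y_k$ occurs in neither $\Phi_1$ nor $\Phi_0$. By minimality, $\Phi_1(\gamma)$ is non-zero, and it is homogeneous of degree $D-e$. Choose one of its monomials $\prod_{t\in T}x_t$. Then $|T|=D-e$ and $\partial_T(\Phi_1(\gamma))=1$. By the product rule,
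\begin{equation}\label{eq:leibniz}
0=\partial_T(\Phi(\gamma))=\sum_I\ \sum_{(U_i)_{i\in I}}\ \prod_{i\in I}\partial_{U_i}\gamma_i.
\end{equation}
Here $I$ ranges over the monomials of $\Phi$, and $(U_i)$ ranges over the partitions of $T$ into possibly empty parts indexed by $I$.

Terms with some $|U_i|>e_i$ vanish. In every other term, the factors have degrees $e_i-|U_i|\ge0$ that sum to $e$. Since $e_i\le e$, there are two kinds of terms:
\begin{itemize}
\item One factor is an undifferentiated $\gamma_i$ of level $e$, and the other factors are scalars. The terms of this kind with $i=k$ add up to $\gamma_k\,\partial_T(\Phi_1(\gamma))=\gamma_k$.
\item All factors have degree less than $e$.
\end{itemize}
Hence \eqref{eq:leibniz} expresses $\sum_{i\in I_0}\gamma_i$, for some set $I_0\ni k$ of level $e$ indices, as a sum of products of elements $\partial_U\gamma_i$ of degree less than $e$. There are at most $m2^{|T|}\le m2^{md}$ such elements.

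Read each of these elements as a function on $\F_2^n$, and let $h$ be the same sum of products of these functions. Then $\deg h\le e$ and $[h]_e=\sum_{i\in I_0}\gamma_i$. So $\sum_{i\in I_0}g_i$ differs from $h$ by a polynomial of degree less than $e$. It is therefore a function of $m2^{md}+1$ polynomials of degree less than $e$, contradicting regularity.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:finite}]
Let $\delta_s>0$ be the distance from $\alpha$ to $2^{-s}\Z\setminus\{\alpha\}$. This sequence is non-increasing. Choose $R(s)$ large enough for Claim~\ref{claim:degree} at size $s$, and for Claim~\ref{claim:weight} at size $s$ with error $\delta_s/2$. Let $M$ be given by Claim~\ref{claim:reg} for $m=1$, and put $\epsilon=\delta_M/2$.

Let $p\in RM(n,d)$ satisfy $|\wt(p)-\alpha|<\epsilon$. Regularize the system $(p)$, whose single entry has level $d$. We get $p=F(g)$, where $g$ is $R(s)$-regular of size $s\le M$. By Claim~\ref{claim:degree}, $F$ is a template. By Claim~\ref{claim:weight}, $|\wt(F)-\alpha|<\delta_s$. As $\wt(F)\in2^{-s}\Z$, this forces $\wt(F)=\alpha$. There are only finitely many templates of size at most $M$.

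It remains to make these templates reduced. Suppose $v$ is a period of $F$ supported on the top variables, with $v_k=1$. Let $F'$ be the template obtained by setting $y_k=0$ and discarding that variable. Then
$$
F(y)=F(y+y_kv)=F'\big((y_i+v_iy_k)_{i\ne k}\big).
$$
Hence $\wt(F')=\wt(F)$. Also, every instance of $F$ is an instance of $F'$, because $v_i\ne0$ only when $e_i=e_k$. We replace $F$ by $F'$ and repeat until the template is reduced.
\end{proof}

\subsection{Proof of the upper bound on the height: Lemma~\ref{lemma:upper}}

\begin{proof}[Proof of Lemma~\ref{lemma:upper}]
We use transfinite induction on $\rho=\ord(F)$. Let $F$ have size $m$. Fix $\delta>0$, and let $Z_\delta$ be the closed $\delta$-neighborhood of $2^{-m}\Z$. Choose $R(s)$ large enough for Claims~\ref{claim:weight} and~\ref{claim:degree} at size $s$, with error $\delta$.

Given an instance $p=F(g)$, apply Claim~\ref{claim:reg} to $g$. We get $p=F'(g')$, where $F'$ is a template by Claim~\ref{claim:degree}, and the size of $F'$ is bounded independently of $p$ and $n$. If $g'$ is a subsystem of $g$, then $\wt(F')\in2^{-m}\Z$, so $\wt(p)\in Z_\delta$. Otherwise $\ord(F')<\rho$. Thus there are finitely many templates $F_1,\dots,F_t$ of order less than $\rho$ (none if $\rho=0$) such that
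$$
X_F\subseteq Z_\delta\cup X_{F_1}\cup\dots\cup X_{F_t}.
$$
By induction, $X_{F_i}^{(\rho)}=\emptyset$ for each $i$. Applying (T1) and (T2) on the complement of $Z_\delta$ gives $X_F^{(\rho)}\subseteq Z_\delta$. Since $\delta$ was arbitrary, $X_F^{(\rho)}$ lies in the finite set $[0,1]\cap2^{-m}\Z$. So $X_F^{(\rho+1)}=\emptyset$.
\end{proof}

\subsection{Proof of the lower bound on the height: Lemma~\ref{lemma:lower}}

\begin{proof}[Proof of Lemma~\ref{lemma:lower}]
It is convenient to use the closed set of biases $\cB_d=\{1-2\alpha:\alpha\in\cS_d\}$. We prove the following for all $d\ge j$, by induction on $j\ge2$ and, for each $j$, on $c\ge0$.
\begin{quote}
$(*)$ Let $F$ be a template with all levels at most $j$. Suppose that exactly $c$ variables have level $j$, and that no non-zero period is supported on them. Then $\bias(F)\in\cB_d^{(\omega^{j-2}\cdot c)}$.
\end{quote}

We first show that
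\begin{equation}\label{eq:zero}
0\in\cB_j^{(\omega^{j-2})}.
\end{equation}
The polynomial $u_1z_1+\dots+u_tz_t$ has bias $2^{-t}$, which proves \eqref{eq:zero} for $j=2$. For $j\ge3$, give the $u_i$ level $1$ and the $z_i$ level $j-1$. This is a reduced template of graded degree $j$ and type $(j-1,t)$. By $(*)$ for $j-1$, we have $2^{-t}\in\cB_j^{(\omega^{j-3}\cdot t)}$. These sets are closed and decrease with $t$, so $0$ lies in all of them. Their intersection is $\cB_j^{(\omega^{j-2})}$, which proves \eqref{eq:zero}.

We now prove $(*)$ for $j$. For $c=0$ it says only that $\bias(F)\in\cB_d$. Let $c\ge1$, put $\beta=\bias(F)$, and write the variables as $(y_1,y')$ with $y_1$ of level $j$. The first unit vector is not a period, so $F$ depends on $y_1$. Hence $\lambda=\widehat F(I)\ne0$ for some $I\ni1$. Define
$$
\widetilde F(b,y')=F\Big(b+\sum_{i\in I\setminus\{1\}}y_i,\ y'\Big),
$$
where $b$ has level $j$. All levels are at most $j$, so $\widetilde F$ is a template. The change of variables permutes the vectors supported on the level $j$ variables, so no non-zero such vector is a period of $\widetilde F$. By construction,
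\begin{equation}\label{eq:slope}
\E_{y'}\big[(-1)^{\widetilde F(b,y')}\big]=\beta+\lambda(-1)^b.
\end{equation}

Let $H(u)$ be any non-constant polynomial of degree at most $j$, in new variables of level $1$. Then $G(u,y')=\widetilde F(H(u),y')$ is a template with $c-1$ variables of level $j$. Since $H$ takes both values, a period of $G$ supported on these variables is also a period of $\widetilde F$, and hence is zero. By \eqref{eq:slope}, $\bias(G)=\beta+\lambda\bias(H)$. Applying $(*)$ for $c-1$ to all such $G$ gives
$$
\beta+\lambda\big(\cB_j\cap(-1,1)\big)\ \subseteq\ \cB_d^{(\omega^{j-2}\cdot(c-1))}.
$$
Since $\lambda\ne0$, it follows from \eqref{eq:zero}, (T1) and (T2) that
$$
\beta\in\Big(\cB_d^{(\omega^{j-2}\cdot(c-1))}\Big)^{(\omega^{j-2})}=\cB_d^{(\omega^{j-2}\cdot c)}.
$$
\end{proof}

\section{Weights with few codewords}\label{sec:examples}

By Theorem~\ref{thm:main}, finding a weight with a prescribed exponent amounts to finding a weight of a prescribed height.

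\begin{proof}[Proof of Theorem~\ref{thm:examples}]
For $t\ge2$, consider the template
$$
F_t=x_1\cdots x_{d-\ell-1}\,(u_1z_1+\dots+u_tz_t),
$$
where the $z_i$ have level $\ell$ and the other variables have level $1$. Its weight $\alpha_t=2^{\ell-d}(1-2^{-t})$ lies in the open interval $(2^{\ell-d-1},2^{\ell-d})$ and tends to the right endpoint.

By (T3), isolated weights are dense in $\cS_d$. By Theorem~\ref{thm:main}, those other than $0$ and $1$ satisfy $W(\alpha)=2^{\Theta(n)}$. This proves the density statement. Taking isolated weights near $\alpha_t$ proves the case $j=1$.

Now let $2\le j\le\ell$ and $t>c$. The template $F_t$ is reduced of type $(\ell,t)$, so Lemma~\ref{lemma:lower} gives
$$
\hgt(\alpha_t)\ge\omega^{\ell-2}\cdot t>\omega^{j-2}\cdot c.
$$
By (T3), every neighborhood of $\alpha_t$ contains a weight $\alpha$ of height exactly $\omega^{j-2}\cdot c$. For this weight, Theorem~\ref{thm:main} gives $\log_2W(\alpha)=c\binom nj+O(n^{j-1})$. In all cases, the estimate for $A(\alpha)$ is Theorem~\ref{thm:KL}.
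\end{proof}

The cut-offs themselves can now be described without counting. For $2\le\ell\le d$, the number $2^{\ell-d-1}$ is the smallest weight of height at least $\omega^{\ell-2}$. Indeed, it is the weight of the template $x_1\cdots x_{d-\ell}z$ with $z$ of level $\ell$, and Theorems~\ref{thm:KL} and~\ref{thm:main} exclude all smaller weights.

\subsection{Examples for cubics}

For $d=3$ the height has a simple arithmetic description.

\begin{thm}[Heights of cubic weights]\label{thm:cubic}
Let $\alpha\in\cS_3\setminus\{0,1/2,1\}$ and $\beta=1-2\alpha$. Let $c\ge0$ be the largest integer with $2^c\beta\in\cB_3$. Then $\hgt(\alpha)=c$ and $\log_2W(\alpha)=c\binom n2+O(n)$.
\end{thm}

\begin{proof}
Suppose $c\ge1$, and let $G$ be a cubic of bias $2^c\beta$. Add to it $\sum_{i\le c}u_iz_i$ in new variables, giving the $z_i$ level $2$ and all other variables level $1$. The result is a reduced template of type $(2,c)$ and bias $\beta$. By Lemma~\ref{lemma:lower}, $\hgt(\alpha)\ge c$.

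For the converse, we may assume $\hgt(\alpha)>0$. In a reduced template, a variable of level $3$ must occur, and can occur only as a monomial by itself. This would force the bias to be $0$. So the proof of Theorem~\ref{thm:main} provides a reduced template of bias $\beta$ and type $(2,k)$ with $k=\hgt(\alpha)$. It has the form
$$
G(x)+\sum_{i=1}^k a_i(x)z_i,
$$
where $\deg G\le3$ and the $a_i$ are affine. The $a_i$ are linearly independent, since a dependency would give a period.

Let $V$ be the set of common zeros of the $a_i$. Averaging over $z$ gives $\beta=\E_x[1_V(x)(-1)^{G(x)}]$. As $\beta\ne0$, the set $V$ is non-empty, so it is an affine subspace of codimension exactly $k$. Therefore $2^k\beta=\bias(G|_V)\in\cB_3$, and $k\le c$. The count follows from Theorem~\ref{thm:main}.
\end{proof}

By~\cite{KT70}, every element of $\cB_3$ above $1/2$ has the form $1/2+2^{-t}$. The sum of four cubic monomials on disjoint variables has bias $(3/4)^4=81/256$ and weight $175/512$. Twice this bias is $1/2+17/128$, which is not in $\cB_3$, and four times it exceeds $1$. So the weight is isolated, and $W(175/512)=2^{\Theta(n)}$. This weight is larger than $2.5$ times the minimum distance.

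The weight $176/512$ corresponds to bias $5/16$, and is attained by $x_1(x_2x_3+x_4x_5)+x_6x_7$. Twice this bias is the bias of $x_1(x_2x_3+x_4x_5)$, and four times it exceeds $1$. So $c=1$, as claimed in the introduction.

We can also describe isolated cubic weights near $1/2$. Let $Q_t=u_1v_1+\dots+u_tv_t$, and consider
$$
p=x_1Q_{t_1}+\dots+x_cQ_{t_c},
$$
with all summands on disjoint variables. Put $\beta_k=2^{-c}\prod_{i\le k}(1+2^{-t_i})$, so that $\bias(p)=\beta_c\le(3/4)^c$. Each $\beta_k$ lies in $\cB_3$, as one sees by replacing $Q_{t_i}$ with a single new variable for every $i>k$. By Theorem~\ref{thm:cubic}, $\beta_0$ has height $c$ in $\cB_3$. If $t_k$ is large enough in terms of $c,t_1,\dots,t_{k-1}$, then (T3) shows that $\beta_k$ has smaller height than $\beta_{k-1}$. So when the $t_i$ grow quickly enough, $\wt(p)$ is isolated, and only $2^{\Theta(n)}$ cubics share it.

\subsection{List-decoding at an exact distance}

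No such examples exist for list-decoding, because the received word can absorb the excess weight.

\begin{claim}\label{claim:list}
Let $1\le\ell\le d-1$, and let $\alpha\in[2^{\ell-d-1},2^{\ell-d})$ be a fixed dyadic rational. The largest number of codewords at distance exactly $\alpha$ from a single function is $2^{\Theta(n^\ell)}$.
\end{claim}

\begin{proof}
The upper bound is Theorem~\ref{thm:KL}. For the lower bound, take the codewords of~\cite{KL08a}, namely $x_1\cdots x_{d-\ell}(x_{d-\ell+1}+h)$ with $h$ of degree at most $\ell$ in the remaining variables. There are $2^{\Theta(n^\ell)}$ of them. They have weight $2^{\ell-d-1}$ and vanish when $x_1=0$. For large $n$, there is a function $f$ of weight $\alpha-2^{\ell-d-1}$ supported on $\{x_1=0\}$. All these codewords are at distance exactly $\alpha$ from $f$.
\end{proof}

\appendix
\section{Generalized Reed-Muller codes}\label{sec:GRM}

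Consider polynomial functions $\F_q^n\to\F_q$ of degree at most $d$, and let the weight be the fraction of non-zero values. The proof of Lemma~\ref{lemma:lower} used the fact that a binary function is determined by its zero set. Over larger fields, a template may depend on a variable that has no effect on its zero set, and the theorem fails.

\begin{claim}
Let $q$ be an odd prime and $d\ge4$. The weight $1$ is isolated among the weights of polynomials of degree at most $d$ over $\F_q$, yet it is attained by $2^{\Omega(n^{\lfloor d/2\rfloor})}$ codewords.
\end{claim}

\begin{proof}
By Warning's second theorem~\cite{War35}, a polynomial of degree at most $d$ that has a zero in $\F_q^n$ has at least $q^{n-d}$ zeros. So no weight lies in $(1-q^{-d},1)$.

Let $a\in\F_q$ be a non-square. For every $h(x_2,\dots,x_n)$ of degree at most $\lfloor d/2\rfloor$, the polynomial $(x_1+h)^2-a$ has no zeros. Its restrictions to $x_1=1$ and $x_1=0$ differ by $2h+1$, so distinct functions $h$ give distinct codewords.
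\end{proof}

\end{document}
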